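# How Many Coins Must Stay Unmerged: Tight Bounds for Mixing Comparable Public Amounts of Moderate Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

When amounts are public, a user of a mixing service can be traced by searching for coins that add up to her deposit. The usual defense is to split the funds and keep the pieces apart. We determine how many pieces are needed.

Suppose that $n$ users deposit integer amounts in $[2W,3W)$ and are repaid exactly. An observer should find a coin of a given user with probability at most $n^{-\beta}$, where $0<\beta<1$. If $W=\lfloor n^\alpha\rfloor$ with $\alpha\ge1$ and $\alpha+\beta$ is not an integer, the optimal expected number of coins per user tends to $\lceil\alpha+\beta\rceil$. The lower bound holds even for a trusted mixer that chooses all coins after seeing all deposits. The upper bound needs only an anonymous shuffle.

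For the same $W$, the optimal non-custodial network of transactions with at most $b$ inputs and $b$ outputs, $2\le b\le n$, creates $\Theta(\log W/\log b)$ coins per user. For unbounded $W$ and tracing probability $O(1/n)$, optimal mixing is equivalent, up to a logarithmic factor, to a problem on locally decodable codes over the rationals.

## 1. Introduction

Fresh addresses hide who owns a coin, but on a ledger such as Bitcoin's they do not hide its value. Values alone can identify a user.

Suppose that Carol deposits 0.73514268 BTC into a mixing service. If she withdraws it as one coin, that coin gives her away. If she withdraws two coins, an observer can test all pairs, and hers may be the only pair with the right sum. With enough coins, many unrelated sets will match her deposit. However, each coin costs a fee, and the protection is lost if she later merges them. Mixing [3] therefore depends on merge avoidance [2].

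Simoes, Ferreira, Menasché and Campos [1] studied the limits of these two techniques separately. They proved that minimizing the number of transactions under merge avoidance is NP-hard, and that a natural class of rewards for mixing routes cannot resist Sybil attacks. They also set the goal of measuring how effective merge avoidance is, given its cost. We pursue that goal for the two techniques together: *how much anonymity can a given number of unmerged coins buy, under the best possible mixer?*

We consider $n$ users whose amounts lie in $[2W,3W)$, so $W$ measures the precision of the amounts. Anonymity $a$ means that no observer can name a coin of a given user with probability above $1/a$. We call $W$ *moderate* if
$$W\ge n\qquad\text{and}\qquad \log W=o(\log^2 n/\log\log n).$$
This includes every fixed power $n^\alpha$ with $\alpha\geq1$. Logarithms are binary unless written $\ln$, and limits are taken as $n\to\infty$.

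| | coins kept unmerged, per user | coins created, per user |
|---|---|---|
| mixers considered | all | non-custodial networks, with $2\le b\le n$ inputs and outputs per transaction |
| optimum | $\lceil \beta+\log W/\log n\rceil\pm o(1)$ | $\Theta(\log W/\log b)$ |
| attained by | random splitting with a few decoys | denominations and butterfly networks |

*Table 1: Cost of anonymity $n^\beta$, for fixed $0<\beta<1$ and moderate $W$. The first optimum assumes that the argument of the ceiling stays bounded away from the integers.*

**Prior art.** Maurer, Neudecker and Florian [4] proposed splitting CoinJoin outputs so that several assignments of outputs to inputs fit the amounts, and evaluated this experimentally. Recent studies measure amount-based linking in deployed systems [5, 6]. We know of no earlier lower bound on the number of coins that applies to all mixers.

The closest theory concerns secure summation. Ishai et al. [7] split each input into random shares modulo $q$ and shuffle the shares. Balle et al. [8] and Ghazi et al. [9] showed that $O(1+\log q/\log n)$ shares suffice for inverse-polynomial error. Ghazi et al. also proved a lower bound of that order for users who act independently. Their upper bound adapts easily to money and gives the right order of magnitude, and we use it as a subroutine. It does not give the exact count, and their lower bound does not cover a mixer that tailors coins to the deposits, as in [4].

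Our lower bounds adapt the sampling argument of Katz and Trevisan [10] for locally decodable codes. Letting a few users supply random cover resembles the privacy blanket of [11].

**Contributions.** We prove three results.

***The optimal number of unmerged coins:*** for $W=\lfloor n^\alpha\rfloor$ and an average budget of $\kappa>2$ coins, with $\alpha$ and $\kappa$ not integers, the best anonymity is $\Theta(\min\{n,\,1+n^{\lfloor\kappa\rfloor}/W\})$. Users who act independently attain it. For moderate $W$ we obtain the count in Table 1 (Theorem 1).

***The optimal size of a mixing network:*** for moderate $W$, we determine up to a constant factor the cost of anonymity $n^\beta$ in non-custodial networks, allowing any pattern of splitting and re-merging (Theorem 3).

***Unbounded precision:*** mixers with anonymity $\Omega(n)$ and rational locally decodable codes with $\pm1$ decoders can be converted into each other. As a result, a coordinator needs only $O(n^{0.3}\log n)$ coins per user, however large $W$ is (Theorem 4).

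## 2. Merge Avoidance

We model only the outcome of mixing, so the mixer may be custodial, interactive, or based on cryptography.

**Definition 1 (Mixer).** A *mixer* is a randomized procedure whose input is a vector $v$ of $n$ integer amounts in $[2W,3W)$. It outputs a list of *final coins*, with integer values in $[1,3W)$, and disjoint sets $S_1,\dots,S_n$ of positions in that list. User $i$ owns the coins in $S_i$, and their values sum to $v_i$. Coins owned by no user are allowed as cover. The *view* $Y$ consists of $v$, the list, and anything else that the mixer publishes.

**Definition 2 (Cost and anonymity).** The *exposure* of user $i$ is
$$e_i(Y)=\max_j \Pr(j\in S_i\mid Y).$$
A mixer has *anonymity* $a$ if $\mathbb E\,e_i(Y)\le 1/a$ for all $v$ and $i$. It has *cost* $\kappa$ if, for all $v$, the expected number of final coins is at most $\kappa n$.

Thus $\mathbb E\,e_i$ is the success probability of the best observer who tries to name a coin of user $i$. A single recognizable change output is enough to expose her.

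**Theorem 1.**

**(a)** *Fix non-integers $\alpha>0$ and $\kappa>2$, and let $W=\lfloor n^\alpha\rfloor$. The best anonymity of a mixer of cost $\kappa$ is*
$$\Theta\big(\min\{n,\ 1+n^{\lfloor\kappa\rfloor}/W\}\big).$$

**(b)** *Fix $0<\beta<1$ and let $W$ be moderate. Suppose that $x=\beta+\log W/\log n$ stays bounded away from the integers. The least cost of a mixer with anonymity $n^\beta$ is $\lceil x\rceil\pm o(1)$.*

*Both bounds are attained without cover coins, by users who split their amounts independently and publish the coins in uniformly random order.*

Between the two extremes in (a), each additional unmerged coin per user multiplies the best anonymity by $n$. Each merge divides it by $n$. We prove the negative half of the theorem here and the positive half in Section 3.

We will use the following consequence of moderate precision. If $1\le k=O(\log W/\log n)$ and $c>0$ is fixed, then
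$$(\log n)^{O(k)}=n^{o(1)}\qquad\text{and}\qquad n^{c/k}=(\log n)^{\omega(1)}.\tag{1}$$

### Impossibility Result

A mixer can create coincidences on purpose, so it is not enough to count the subset sums of random coins. We need a statement about every list of coins.

**Definition 3.** Fix integers $k,t\ge1$. A *representation* of $v_i$ is a set of at most $k$ coins whose values, with suitable signs, add up to $v_i$. User $i$ is *ambiguous* in a list if $v_i$ has $t$ pairwise disjoint representations in it.

Signs are needed only for the networks of Section 3.

**Lemma 1.** *Let the amounts be independent and uniform on the integers in $[2W,3W)$. For $N>0$ and $0<\delta<1$, put*
$$s=4Nt^{-1/k},\qquad \xi=(3W)^s\left(\frac{2e\,(2s)^k}{\delta W}\right)^{\delta n/2}.$$
*With probability at least $1-\xi$, every list of at most $N$ coins has fewer than $\delta n$ ambiguous users.*

*Proof.* Suppose that some such list has at least $\delta n$ ambiguous users. Keep each coin independently with probability $t^{-1/k}$. A representation survives with probability at least $1/t$, so an ambiguous user retains one with probability at least $1-1/e$.

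Let $f$ be the fraction of ambiguous users who retain a representation, and let $r$ be the number of coins kept. Then
$$\mathbb E\Big[f-\frac r{2s}\Big]\ge1-\frac1e-\frac18>\frac12 .$$
Some outcome therefore has $f\ge1/2$ and $r\le s$. After padding with zeros, we obtain a list of $\lfloor s\rfloor$ integers in $[0,3W)$ that represents the amounts of at least $h=\lceil\delta n/2\rceil$ users.

There are at most $(3W)^s$ such short lists. Each represents at most $(2s)^k$ values, so it represents the amounts of $h$ users with probability at most
$$\binom nh\Big(\frac{(2s)^k}{W}\Big)^h\le\Big(\frac{2e(2s)^k}{\delta W}\Big)^h.$$
If the base on the right is at most 1, a union bound proves the lemma. Otherwise $\xi\ge1$ and there is nothing to prove. ∎

The lemma yields an attack. The observer builds a maximal family of disjoint representations of $v_i$ and names a random coin in their union. If $|S_i|\le k$, maximality forces that union to meet $S_i$. If user $i$ is also not ambiguous, the union has fewer than $kt$ coins, so the attack succeeds with probability at least $1/(kt)$. For fixed $k$ it runs in polynomial time, and it needs no knowledge of the mixer.

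*Proof of the negative half of Theorem 1.* Run a mixer of cost $\kappa$ and anonymity $a$ on uniform amounts, and take $N=\kappa n/\delta$.

The expected fraction of users with at most $k$ coins is at least $1-\kappa/(k+1)$. The list exceeds $N$ coins with probability at most $\delta$. By Lemma 1, the expected fraction of ambiguous users is therefore at most $2\delta+\xi$. Since the attack succeeds with probability at most $1/a$,
$$1-\frac{\kappa}{k+1}\le 2\delta+\xi+\frac{kt}{a}.\tag{2}$$

(a) Take $k=\lfloor\kappa\rfloor$ and $\delta=\frac14\big(1-\frac{\kappa}{k+1}\big)$. By (2), $a=O(t)$ for any choice of $t$ that makes $\xi\to0$.

If $\alpha<k$, take $t=\lceil Cn^k/W\rceil$ with $C$ so large that $2e(2s)^k/(\delta W)\le1/2$. Then $s=O(n^{\alpha/k})$, so $s\log(3W)=o(n)$ and $\xi\to0$.

If $\alpha>k$, take a constant $t$ so large that $s\le\delta(\alpha-k)n/(4\alpha)$. Then
$$\log\xi\le-\tfrac14\delta(\alpha-k)\,n\log n+O(n),$$
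and again $\xi\to0$.

Finally, naming a random coin succeeds with probability at least $1/(\kappa n)$, by Jensen's inequality. Hence $a\le\kappa n$.

(b) Put $K=\lceil x\rceil\ge2$ and $k=K-1$. Choose a constant $0<\gamma<\beta$ with $x\ge k+\gamma$. We may assume $\kappa\le K$. Take $\delta=1/\log^2n$ and $t=\lceil n^{\beta-\gamma/2}\rceil$. Since $W=n^{x-\beta}$, (1) gives
$$\frac{(2s)^k}{W}=\frac{(8\kappa n/\delta)^k}{tW}\le n^{-\gamma/2+o(1)},\qquad s\log(3W)=o(\delta n).$$
So $\xi\le2^{-\delta n/4}$ for large $n$. Also $kt/n^\beta=n^{-\gamma/2+o(1)}$. Now (2) gives $1-\kappa/K\le3\delta$, and hence $\kappa\ge K-o(1)$. ∎

## 3. Mixing Services

We now match the lower bound. Most users split their amount at random into $k$ coins. A few also produce a decoy, whose value is independent of all deposits. These users must hide the rest of their money so that the decoy cannot be identified by subtraction.

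**Definition 4 (Local mixer).** The parameters are an integer $k\ge2$ and a probability $\eta$. Put
$$L=12+\Big\lceil\frac{2\log W}{\log n}\Big\rceil,\qquad B=\Big\lfloor\frac{7W}4\Big\rfloor,\qquad q=\Big\lfloor\frac W{4(L+1)}\Big\rfloor .$$
Each user independently becomes a *helper* with probability $\eta$, and is otherwise *ordinary*.

- An ordinary user $i$ chooses her $k$ coin values uniformly among the vectors in $\{1,\dots,B\}^k$ with sum $v_i$.
- A helper $i$ chooses a *decoy* $d$ uniformly in $\{1,\dots,B\}$. She then chooses *shares* $r_1,\dots,r_L$ uniformly in $\{1,\dots,q\}$, subject to $d+\sum_\ell r_\ell\equiv v_i\pmod q$. She takes the remainder in *standard coins* of value $q$.

All coins are published in uniformly random order.

### Optimality of the Local Mixer

**Theorem 2.** *Let $2\le k\le n$, $6/\sqrt n\le\eta\le1$ and $W\ge\max\{k^2,4(L+1)\}$. The local mixer has cost $k+25(L+1)\eta$. For an absolute constant $C$, all amounts and every user $i$,*
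$$\mathbb E\,e_i\le\frac{CL}{\eta n}+(Ck^4)^k\left(\frac1{\eta n}+\frac{W(\log n)^{k-1}}{(\eta n)^k}\right).\tag{3}$$
*If $k$ and $\eta$ are fixed and $W=\lfloor n^\alpha\rfloor$ for a fixed $\alpha>k-1$, then $\mathbb E\,e_i=O(W/n^k)$.*

The shares are handled by the following known result [7, 8, 9]. We include a proof of the form that we need.

**Lemma 2 (Split and mix).** *Choose an $m\times\ell$ array over $\mathbb Z_q$ uniformly subject to prescribed row sums, and shuffle each column independently. Suppose that $\ell\ge3$ and $\theta=q(e/m)^{\ell-3}\le1/2$. The result is within total variation distance $\sqrt\theta$ of a uniform array with the same total.*

*Proof.* Take two independent copies and condition on their shuffles. Form a bipartite multigraph on the original rows of the two copies, with one edge for each cell of the shuffled array. This is a union of $\ell$ independent uniform perfect matchings. Let $c$ be its number of components.

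Each copy is uniform on $q^{m\ell-m}$ arrays. Solving the row equations along a spanning forest shows that the two sets have either no array or $q^{m\ell-2m+c}$ arrays in common. The copies thus agree with probability at most $q^{c-m\ell}$. The chi-squared distance from uniform therefore satisfies $1+\chi^2\le\mathbb E\,q^{c-1}$.

Put $f_j=m!/(m-j+1)!\ge(m/e)^{j-1}$. There are at most $f_j$ compositions of $m$ into $j$ positive parts, and each has multinomial coefficient at least $f_j$. Choosing the components on both sides gives
$$\Pr(c=j)\le\sum_{m_1+\dots+m_j=m}\binom{m}{m_1,\dots,m_j}^{2-\ell}\le f_j^{\,3-\ell}.$$
Hence $\chi^2\le\sum_{j\ge2}\theta^{j-1}\le2\theta$. The total variation distance is at most $\frac12\sqrt{\chi^2}$. ∎

*Proof of Theorem 2.* We first check that the splits exist. A helper's remainder is a multiple of $q$ and is at least $W/4-Lq\ge q$. She has between 1 and $3W/q\le24(L+1)$ standard coins, and at most $25(L+1)$ coins in all. This gives the cost.

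Let $R$ be the number of vectors available to an ordinary user $i$. Any $k-1$ integers in $[v_i/k,\ v_i/k+W/k^2]$ extend to such a vector, so
$$R\ge\big(W/(2k^2)\big)^{k-1}.\tag{4}$$

Let $m$ be the number of helpers. By the Chernoff bound, $m\ge\eta n/2\ge e\sqrt n$ except with probability $e^{-\eta n/8}\le8/(\eta n)$. Condition on such a set of helpers and reveal it to the observer. Revealing information can only increase the expected exposure.

The shares form an $m\times L$ array. By the choice of $L$, Lemma 2 applies to $L$ or $L-1$ of its columns with error at most $n^{-2}$. The number of standard coins is determined by $v$ and the other coins, so it carries no further information.

*Case 1: user $i$ is a helper.* Reveal the ordinary users' coins. Also reveal the type of every other coin: decoy, standard, or share of a given column.

The standard coins are identical and there are at least $m$ of them. Any one belongs to $i$ with probability at most $24(L+1)/m$.

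Now fix a column of shares. Condition on each helper's decoy and on her share in that column. By Lemma 2, up to error $n^{-2}$, the other shuffled columns can be generated from the total of these values alone. In that ideal experiment, the decoys and the entries of the fixed column are shuffled i.i.d. samples. The positions of $i$'s entries among them are uniform and independent of the view.

Summing over the types, the observer succeeds with probability at most $(L+1)(25/m+n^{-2})$.

*Case 2: user $i$ is ordinary.* Reveal the other ordinary users' coins, and the types of all shares and standard coins. What remains is a pool of $M=m+k$ coins: the decoys and the coins of $i$.

By Lemma 2, up to error $n^{-2}$, the shares can be generated from the total of the decoys. That total is the sum of the pool minus $v_i$. We may therefore assume that the observer sees only the pool.

For $y\in\{1,\dots,B\}^M$, let $Z(y)$ count the $k$-sets of positions whose values sum to $v_i$. Let $Z_j(y)$ count those containing position $j$. Write $\mathbb E_0$ for expectation over uniform $y$. Every pair consisting of a pool $y$ and one of these sets has the same probability, $B^{-M}/\mathbb E_0Z$, of being the true pool and the true $S_i$. The best observer thus succeeds with probability exactly
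$$\frac{\mathbb E_0\max_jZ_j}{\mathbb E_0Z}.\tag{5}$$
By (4), the denominator satisfies
$$\mathbb E_0Z=\binom Mk\frac R{B^k}\ge\frac1W\Big(\frac M{4k^3}\Big)^k.\tag{6}$$

To bound the numerator, consider a sequence of $t$ sets of size $k$, all containing $j$. Call a set *new* if it has a position, other than $j$, that occurs in no earlier set. There are at most $M^{k-1}$ choices for a new set. Given the values in earlier sets, it has the right sum with probability at most $1/B\le1/W$. There are at most $(kt)^{k-1}$ choices for a set that is not new. Hence
$$\mathbb E_0Z_j^t\le\big(M^{k-1}/W+(kt)^{k-1}\big)^t .$$
Summing over $j$ and taking $t=\lceil\log M\rceil$ gives
$$\mathbb E_0\max_jZ_j\le2\big(M^{k-1}/W+(kt)^{k-1}\big).$$
Together with (5), (6) and Case 1, this proves (3).

For the last assertion, take the constant $t=\lceil k/(\alpha-k+1)\rceil$. If $Z_j>(kt)^{k-1}$, we can greedily choose $t$ successively new sets with the right sum. This has probability at most $(M^{k-1}/W)^t=O(n^{-k})$. Since $Z_j\le M^{k-1}$ always, a union bound over $j$ gives $\mathbb E_0\max_jZ_j=O(1)$. Thus (5) is $O(W/n^k)$. All other contributions are $O(1/n)$, which is smaller. ∎

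*Proof of the positive half of Theorem 1.* (a) Take $k=\lfloor\kappa\rfloor$. Here $L$ is bounded, so a small constant $\eta$ keeps the cost below $\kappa$. If $\alpha<k-1$, then (3) is $O(1/n)$. If $k-1<\alpha<k$, use the last assertion of Theorem 2. If $\alpha>k$, anonymity 1 suffices.

(b) Take $k=\lceil x\rceil$ and $\eta=1/\log^3n$. The cost is $k+o(1)$. For some constant $\gamma>0$ we have $W/n^k\le n^{-\beta-\gamma}$. By (1), the bound (3) is at most $n^{o(1)}(n^{-1}+n^{-\beta-\gamma})$, which is below $n^{-\beta}$ for large $n$. ∎

### Networks of Small Transactions

The local mixer shuffles all coins at once. A service may instead pass funds through many small transactions, splitting and re-merging them on the way. Fees are then paid on intermediate coins too.

**Definition 5 (Mixing network).** A *$b$-ary network* is a mixer that publishes an acyclic ledger of transactions, each with at most $b$ input coins and $b$ output coins. The initial coins are the $n$ deposits, whose owners are known. The final coins are the unspent ones. The network is non-custodial: every coin belongs to a user, and in each transaction every user's inputs and outputs have the same total. It has *size* $\tau$ if, for all $v$, the ledger has at most $\tau n$ coins in expectation.

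**Theorem 3.** *Fix $0<\beta<1$, let $W$ be moderate, and let $2\le b\le n$. The least size of a $b$-ary network with anonymity $n^\beta$ is $\Theta(\log W/\log b)$, with constants depending only on $\beta$.*

The idea of the lower bound is that a user passes through all intermediate levels of anonymity. Lemma 1 forces her to hold many coins at each level, while an average coin can cross only a few levels.

*Proof. Lower bound.* Use uniform amounts. We may assume $\tau\le\log^2n$, since otherwise the bound already holds. Regard each coin as an edge between two transactions, adding a private source for each deposit and a private sink for each final coin.

Fix a view $Y$ and a user $i$. Given $Y$, let $p(c)$ be the probability that $i$ owns coin $c$, and let $p(T)$ be the probability that she owns some coin at node $T$. For $\lambda>1$, let $H_\lambda$ be the set of nodes with $p(T)>1/\lambda$. Let $X_{i,\lambda}$ be the random set of her coins with exactly one endpoint in $H_\lambda$.

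We first bound these sets from above. A coin $c$ of hers with endpoints $T,T'$ contributes
$$\Big|\ln\frac{p(T)}{p(T')}\Big|\le\ln\frac{p(T)}{p(c)}+\ln\frac{p(T')}{p(c)}$$
to $\int_1^\infty|X_{i,\lambda}|\,d\lambda/\lambda$. Put $\sigma_T=\sum_{c\text{ at }T}p(c)$, so that $\sigma_T\ge p(T)$. A distribution on at most $2b$ points has entropy at most $\ln(2b)$. Therefore
$$\sum_{c\text{ at }T}p(c)\ln\frac{p(T)}{p(c)}\le\sigma_T\ln(2b).$$
Every coin has two endpoints and one owner. Summing over nodes and users, and averaging over $Y$, gives
$$\sum_i\int_1^\infty\mathbb E|X_{i,\lambda}|\,\frac{d\lambda}\lambda\le2\tau n\ln(2b).\tag{7}$$

Next we bound the sets from below. Apply Lemma 1 to all coins on the ledger, with
$$k=\Big\lfloor\frac{\log W}{\log n}\Big\rfloor,\qquad t=\lceil n^{\beta/3}\rceil,\qquad\delta=\frac1{10},\qquad N=10\tau n.$$
By (1), $(2s)^k/W\le n^{-\beta/3+o(1)}$ and $s\log(3W)=o(n)$, so $\xi\to0$. The expected fraction of ambiguous users is at most $1/5+o(1)$. By Markov's inequality, each user has $e_i(Y)\le n^{-2\beta/3}$ with probability $1-o(1)$.

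Consider a user who is not ambiguous and satisfies this exposure bound. Let $n^{\beta/2}\le\lambda\le n^{2\beta/3}$. Then $H_\lambda$ contains her source and no sink. Her funds are conserved at every transaction, so her coins leaving $H_\lambda$, minus those entering it, add up to $v_i$.

Consequently $X_{i,\lambda}$ is a representation whenever it has at most $k$ coins. In that case it meets a fixed maximal family of disjoint representations, which covers fewer than $kt$ coins. A coin with an endpoint outside $H_\lambda$ has $p(c)\le1/\lambda$. Hence
$$\Pr(|X_{i,\lambda}|\le k\mid Y)\le kt/\lambda=o(1).$$
The left side of (7) is thus at least
$$\big(\tfrac45-o(1)\big)\,n\,(k+1)\,\tfrac\beta6\ln n\ \ge\ \tfrac\beta8\,n\ln W .$$
It follows that $\tau\ge\beta\ln W/(16\ln(2b))$.

*Upper bound.* Put
$$\gamma=\frac{1-\beta}{4},\qquad J=\Big\lceil\frac{\log W}{\gamma\log n}\Big\rceil,\qquad g=\lfloor W^{1/J}\rfloor .$$
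Then $n^{\gamma/2}\le W^{1/J}\le n^\gamma$, and $W/2\le g^J\le W$ for large $n$. The denominations are $dg^\ell$ for $1\le d\le g$ and $0\le\ell<J$.

User $i$ first takes one coin $d_ig^\ell$ for each $\ell$, where $d_i\equiv i\pmod g$ and $1\le d_i\le g$. These total less than $2W$, and they ensure that every denomination has at least $\lfloor n/g\rfloor$ coins. She takes the rest in at most five coins of value $g^J$ and one coin for each nonzero lower digit in base $g$. This makes at most $2J+5$ coins, produced by binary splits.

Let $b'=\min\{b,\lfloor n^\gamma\rfloor\}$, and let $G=(b')^r$ be the least power of $b'$ that is at least $n^{\beta+\gamma}$. Then $G\le n^{1-2\gamma}\le\lfloor n/g\rfloor$. Cover the positions of each denomination by groups of size $G$, of which only the last may overlap an earlier one.

Pass the groups, one after another, through a butterfly. That is, index a group by $r$ digits in base $b'$. In layer $h$, positions that differ only in digit $h$ form a transaction, which permutes their owners uniformly at random.

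The ledger depends only on $v$. After its first butterfly, a coin is uniform on $G$ positions. Later independent permutations cannot increase its largest probability. The exposure is therefore at most $(2J+5)/G\le n^{-\beta}$ for large $n$. The size is $O(Jr)=O(\log W/\log b)$. ∎

### Unbounded Precision

Some restriction on $W$ in Theorem 1(b) is necessary, because a coordinator can make the cost independent of $W$. The relevant objects are the smooth codes of [10], specialized to rational symbols and $\pm1$ coefficients.

**Definition 6.** An *$(n,k)$-code* is a linear map $E:\mathbb Q^n\to\mathbb Q^N$ with $N\le kn$, together with a decoder for each $i$. The decoder draws a random set $Q_i$ of at most $k$ positions, with signs. Every outcome must satisfy $\sum_{j\in Q_i}\pm E(v)_j=v_i$ for all $v$, and every position must satisfy $\Pr(j\in Q_i)\le1/n$.

**Theorem 4.**

**(a)** *An $(n,k)$-code gives a mixer of cost $O(k\log(2kn))$ and anonymity $n/3$ for all sufficiently large $W$. If $E$ has integer coefficients, this holds for every $W$.*

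**(b)** *Fix $n$, $\kappa$ and $0<c\le1$. If mixers of cost $\kappa$ and anonymity $cn$ exist for infinitely many $W$, then an $(n,O(\kappa/c))$-code exists.*

**(c)** *Anonymity $n/3$ can be achieved at cost $O(n^{0.3}\log n)$ for every $W$. For $W\ge n^{\log n}$ it requires cost $\Omega(\log n/\log\log n)$.*

*Proof.* (a) Put $h=\lceil\log(kn)\rceil+2$ and $K=2hk+2k+1$. If $W<K$, pay everyone in coins of value 1. Otherwise choose an integer $q\in[W/(2K),W/K]$ coprime to the denominators of $E$. This is possible for large $W$, and always possible if $E$ is integral. Represent residues modulo $q$ by coins with values in $\{1,\dots,q\}$.

For each position $j$, create $h$ pairs of coins with residues $E(v)_j$ and $-E(v)_j$. For each user $i$, create one more coin with residue $v_i$.

Draw the decoders independently. A given position is used $h$ or more times with probability at most $1/h!\le1/(2kn)$. Condition on this happening at no position. Then $\Pr(j\in Q_i)\le2/n$.

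For each $j\in Q_i$, user $i$ takes the coin of the required sign from an unused pair. These coins sum to $v_i$ modulo $q$. Their partners, together with the extra coin of residue $v_i$, form a bundle with sum zero modulo $q$. Add the unused pairs to these $n$ bundles, at most $hk$ pairs to each. Assign the bundles to the users by a uniform permutation.

Each user now holds at most $K$ coins, with total at most $W$ and congruent to her deposit. Pay her remainder in standard coins of value $q$. She gets between $W/q$ and $3W/q\le6K$ of them, so the cost is at most $7K$. Publish all coins in random order.

The collection of coins depends only on $v$. Even if the observer learns the label of each nonstandard coin, that coin belongs to $i$ with probability at most $2/n+1/n$. User $i$ also owns at most a $3/n$ fraction of the standard coins.

(b) For each $v$, the quantity $N/(\kappa n)+c\sum_ie_i(Y)$ has expectation at most 2, where $N$ is the number of coins. Choose a view in which it is at most 2. In that view $N\le2\kappa n$, and there is a set $I$ of at least $n/2$ users with
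$$\mathbb E\big[|S_i|\mid Y\big]\le8\kappa\qquad\text{and}\qquad e_i(Y)\le\frac8{cn}.$$
For $i\in I$, condition the posterior of $S_i$ on $|S_i|\le16\kappa$. The resulting distribution uses each position with probability at most $16/(cn)$.

Call $N$, $I$ and the supports of these distributions the *pattern* of $v$. The number of patterns is bounded independently of $W$. For a given pattern, consider the equations $\sum_{j\in S}y_j=z_i$, one for each $i\in I$ and each $S$ in its support. The vectors $z\in\mathbb Q^I$ for which they have a rational solution form a subspace.

If that subspace is proper, at most a $1/W$ fraction of all $v$ can have the pattern. For large $W$, some pattern that occurs therefore has a solution for every $z$, and we can choose the solution linearly in $z$. This is an encoder for $I$, and the distributions above are its decoders.

Two copies side by side encode at least $n$ coordinates. Repeating the codeword $\lceil16/c\rceil$ times and decoding from a random repetition lowers each query probability to at most $1/n$. The length is $O(\kappa n/c)$.

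(c) We use Reed's decoding of Reed–Muller codes [12], which also works over the integers. Let $u$ be the least integer with $2^{10u}\ge n$. The entropy estimate for binomial coefficients gives $\binom{13u}{3u}\ge2^{10u}$ for large $u$. Assign distinct sets $T_i\subseteq\{1,\dots,13u\}$ of size $3u$ to the users. Encode $v$ by the values of
$$f(z)=\sum_iv_i\prod_{j\in T_i}z_j\qquad\text{on }\{0,1\}^{13u}.$$
To decode $v_i$, fix the coordinates outside $T_i$ at random and take the successive differences of $f$ in all coordinates of $T_i$. Every other monomial misses one of these coordinates and cancels, leaving $v_i$.

This decoder reads $2^{3u}$ symbols with signs $\pm1$, and it reads each symbol with probability $2^{-10u}\le 1/n$. We have an integral $(n,O(n^{0.3}))$-code, and (a) applies.

For the lower bound, use (2) with $k=\lfloor\log n/(4\log\log n)\rfloor$, $t=\lceil\sqrt n\rceil$ and $\delta=1/10$. Suppose that $\kappa\le k/2$. Since $t^{1/k}\ge\log^2n$, we have $s=o(n)$ and $(2s)^k\le\sqrt W$ for large $n$. Hence $\xi\to0$, and (2) reads $1/2\le1/5+o(1)$, a contradiction. ∎

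***Discussion.*** The local mixer tolerates any number of Sybil participants, provided that the shuffle stays anonymous and $n$ counts only honest users. Honest users act independently, so the observer gains nothing from coins of its own. The mixer pays no rewards, so the edge insertion attacks of [1] earn nothing. We do not claim full incentive compatibility, since a user can save a small expected fee by refusing to be a helper. We make no claim about Sybils for the constructions in Theorems 3 and 4.

The model assumes comparable amounts and exact repayment. Amounts of different magnitudes can be placed in separate pools, each with its own $n$ and $W$. If the mixer may keep a hidden fee of up to $F$ per user, Lemma 1 still holds with $(2s)^k$ multiplied by $F+1$. Our positive results do not address leaks through timing or network traffic.

Two questions remain open. Theorem 1 does not settle the boundary cases, such as a budget of exactly $k$ coins per user. For unbounded precision, the optimal cost lies between $\Omega(\log n/\log\log n)$ and $O(n^{0.3}\log n)$. By Theorem 4, determining it up to a logarithmic factor amounts to finding the best codes in Definition 6.
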